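# The Price of Falling in Rule Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A falling rule list must report decreasing probabilities that are computed from the data. We determine how much accuracy this can cost. The benchmark is a rule set with $s$ single-predicate rules, over attributes with $q+1$ values, where $q\ge s^2$ is prime. The list may use $M$ rules with arbitrarily long antecedents. For compatible falling rule lists, the worst-case ratio of risks is infinite when $M<q^{\lfloor s/2\rfloor}$ and equals $1$ when $M\ge 2^sq^{\lfloor s/2\rfloor}$. For softly falling rule lists, it is $(1+o(1))\,s/(\mathrm e\log_q M)$ when $1\ll\log_qM\ll s$. The second result also gives the best possible guarantee for sequential covering in which each rule must lower the training risk. We prove analogous bounds for Boolean attributes, tight up to logarithmic factors. For an arbitrary set of antecedents, we characterize the price of falling softly by a linear program, again up to logarithmic factors.

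## 1 INTRODUCTION

A clinic that can follow up only some of its patients needs a model that names the group at highest risk first, then the next group, and so on. Wang and Rudin (2015) introduced falling rule lists for this purpose. Chen and Rudin (2018) formulated two versions as optimization problems. A *compatible* falling rule list reports the observed proportion of positives for each rule, and these proportions must decrease. A *softly* falling rule list reports their running minimum. In their experiments both versions were about as accurate as unconstrained classifiers, which they noted as a possible surprise.

**Table 1: A Rule List That No Reordering Makes Falling (Artificial Data)**

| | antecedent | prob. | + | − |
|---|---|---|---|---|
| IF | smoker=yes | 0.75 | 90 | 30 |
| ELSE IF | diabetes=yes | 0.90 | 90 | 10 |
| ELSE | | 0.00 | 0 | 780 |

Table 1 shows how accuracy can be lost. Twenty negative examples satisfy both antecedents. Whichever rule comes first captures all twenty, so the second rule has the higher proportion. A compatible falling rule list built from these antecedents must drop one of them, which triples the number of errors. Longer antecedents that avoid the overlap would repair this example. The question is how many rules a repair needs in general.

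We answer this question, comparing falling rule lists with rule sets (unions of antecedents). The comparison isolates the falling constraint: on noiseless data, the rules of a rule set already form a falling rule list. Our results are as follows.

- Compatible lists have a sharp threshold at about $q^{s/2}$ rules. Below it, no approximation ratio can be guaranteed. Above it, nothing is lost (Theorem 3.4).
- Softly falling lists trade size for accuracy gradually, and we find the trade-off including its leading constant (Theorem 4.4).
- On some data sets, logarithmically many rules achieve 99% accuracy, yet every rule that predicts positive in a falling list captures just one example (Corollary 4.5).
- Exponential lower bounds persist for Boolean attributes, even against two-predicate rules (Section 5).
- For any set of antecedents, the price of falling softly is governed by how much the rules of a cover must overlap (Theorem 6.1).

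The lower bounds concern which lists exist, so they apply to every search algorithm.

Our work relates to decision list learning (Rivest, 1987) and to sequential covering (Fürnkranz, 1999). Kearns and Schapire (1994) showed how to learn probabilistic decision lists when the true probabilities decrease. Babbar et al. (2026) introduced falling trees and compared them with falling rule lists experimentally. We know of no earlier worst-case bounds on the cost of falling relative to rule sets. It is well known that making rules disjoint can require exponentially many rules. That fact does not imply our lower bounds, since the rules of a falling list may overlap, and early rules may remove the negatives that obstruct later ones.

Several of our tools are borrowed. The upper bound for compatible lists rests on an interval partition theorem of Biró et al. (2010). Fractional covers are the conical juntas of query complexity (Göös et al., 2016), and ours isolates one satisfied rule at random, in the spirit of Valiant and Vazirani (1986). Comparing inputs by the number of rules they satisfy is familiar from corruption bounds (Razborov, 1992). We also use the tribes function (Ben-Or and Linial, 1985), superimposed codes (Kautz and Singleton, 1964), and random nets (Haussler and Welzl, 1987). The main new step is to place the mislabeled examples on a linear code. Every antecedent then contains either none of them or too many, so the removal of negatives can never begin.

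## 2 PROBLEM FORMULATION

The input domain $\mathcal X$ is a product of finite attribute domains. A *predicate* has the form $x_i=v$. An *antecedent* is a conjunction of any number of predicates, identified with the set of inputs that satisfy it. Only Section 6 uses other antecedents.

The training data $D$ consist of $n$ labeled examples, with repetitions allowed. The positive class has weight $w>0$.

**Definition 2.1.** For $S\subseteq\mathcal X$, let $P(S)$ be $w/n$ times the number of positive examples in $S$, and let $N(S)$ be $1/n$ times the number of negative examples in $S$. The *risk* of predicting positive exactly on $S$ is
$$R(S)=N(S)+P(\mathcal X\setminus S).$$

**Definition 2.2.** A *rule list* $d$ has antecedents $a_0,\dots,a_{|d|-1}$ and a final else clause $a_{|d|}=\mathcal X$. Its $j$-th *cell* is $E_j=a_j\setminus\bigcup_{i<j}a_i$. Let $\alpha_j$ be the proportion of positives among the examples in $E_j$, with $\alpha_j=0$ if there are no examples.

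A *compatible falling rule list* reports $\alpha_j$ on $E_j$ and must satisfy $\alpha_0\ge\dots\ge\alpha_{|d|}$. A *softly falling rule list* has arbitrary antecedents and reports $\min_{i\le j}\alpha_i$ on $E_j$.

Following Chen and Rudin (2018), a list predicts positive when its reported probability exceeds $1/(1+w)$. For compatible lists, no other threshold is better, by their Theorem 2.8. For softly falling lists, this threshold is part of the model we analyze. Note that $\alpha_j>1/(1+w)$ holds exactly when $P(E_j)>N(E_j)$.

**Definition 2.3.** The antecedent $a_j$, possibly the else clause, is *active* if $P(E_i)>N(E_i)$ for all $i\le j$. The list *flags* the union $U(d)$ of its active antecedents, and its risk is $R(d)=R(U(d))$.

Every compatible falling rule list is also softly falling. The sets flagged by softly falling lists are exactly those built by adding one rule at a time, each rule lowering the risk. Our bounds for these lists therefore also describe sequential covering with that acceptance test.

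A *rule set* with $s$ rules is a union $F=T_1\cup\dots\cup T_s$ of antecedents. An unconstrained probabilistic rule list on $T_1,\dots,T_s$ has risk at most $R(F)$, because it makes the better prediction in each cell.

**Definition 2.4.** The *price of falling* $\Pi_{\rm comp}(s,q,M)$ is the supremum of
$$\frac{\min\{R(d): d\text{ is a compatible falling rule list},\ |d|\le M\}}{R(F)}.$$
The supremum is over all domains whose attributes have at most $q+1$ values, all $D$ and $w$, and all rule sets $F$ with $s$ single-predicate rules and $R(F)>0$. We define $\Pi_{\rm soft}(s,q,M)$ in the same way for softly falling rule lists.

Our upper bounds hold for all $w$. Our lower bounds use $w=1$, so that risk is the error rate. They extend to any integer $w$ by repeating each negative example $w$ times. All proofs are in the supplementary material.

## 3 COMPATIBLE FALLING RULE LISTS

We say that a rule set is *$\Delta$-splittable*, for $\Delta\ge1$, if the complement of each rule is a disjoint union of at most $\Delta$ antecedents. If rules have at most $k$ predicates and attributes have at most $q+1$ values, we can take $\Delta=kq$, by splitting on the first violated predicate and the value of its attribute.

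Disjoint rules can always be sorted into falling order. The obvious way to make rules disjoint uses about $\Delta^{s-1}$ pieces, but half of that exponent is enough.

**Proposition 3.1.** *Given any data and a $\Delta$-splittable rule set $F$ with $s$ rules, some compatible falling rule list $d$ satisfies $|d|\le 2^s\Delta^{\lfloor s/2\rfloor}$ and $R(d)\le R(F)$.*

For lower bounds, we need to control every possible order of every choice of antecedents. The following lemma reduces this to conditions on single antecedents.

**Lemma 3.2.** *Let $F\subsetneq\mathcal X$ and $\theta,\gamma\ge0$. Suppose that:*

*(G1) every antecedent $a\not\subseteq F$, including the else clause, satisfies $P(a)\le N(a\setminus F)$;*

*(G2) every antecedent $a\subseteq F$ satisfies $P(a)\le\theta$ if $N(a)=0$, and $P(a)\le\gamma N(a)$ otherwise.*

*Then every compatible falling rule list $d$ satisfies $P(U(d))\le|d|\theta+\gamma N(F)$. If $\gamma\le1$, then every active antecedent $a$ of a softly falling rule list $d$ has $N(a)=0$ and $P(a)\le\theta$, and $P(U(d))\le|d|\theta$.*

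We now construct data that meet these conditions. Let $q\ge s$ be prime and let $0\le t\le s-1$. Take
$$\mathcal X=(\mathbb F_q\cup\{*\})^s,\qquad T_i=\{x:x_i=*\},\qquad F=T_1\cup\dots\cup T_s.$$
Let $\mathrm{RS}_r$ be the Reed–Solomon code of words $(f(1),\dots,f(s))$, where $f$ ranges over polynomials of degree less than $r$ over $\mathbb F_q$. For a word $u$ and a set $S\subseteq[s]$, write $u^S$ for $u$ with the entries in $S$ replaced by $*$.

Given a multiset $\mathcal H$ of nonempty subsets of $[s]$ and integers $L\ge1$ and $L'\ge0$, the data set $D(\mathcal H,L,L')$ contains three kinds of examples:

1. $L$ positive copies of $u^{\{i\}}$, for each $u\in\mathrm{RS}_{t+1}$ and $i\in[s]$;
2. one negative copy and $L'$ positive copies of $u^S$, for each $u\in\mathrm{RS}_t$ and $S\in\mathcal H$;
3. for each positive example above, one negative copy of the word $u$ from which it was made.

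The rule set $F$ misclassifies only the $|\mathcal H|q^t$ negatives of the second kind.

**Proposition 3.3.** *Let $1\le\delta\le q$. Suppose that for every $i\in[s]$ and every $t$-element set $J\subseteq[s]\setminus\{i\}$, at least $\delta$ members of $\mathcal H$ contain $i$ and avoid $J$. Then on $D(\mathcal H,L,L')$, every compatible falling rule list with at most $M$ rules misses at least*
$$L\left(sq^{t+1}-\frac{|\mathcal H|}{\delta}\,q^{t+1}-M\right)\tag{1}$$
*positive examples. If $\delta=q$, $L=1$ and $L'=0$, then every active antecedent of every softly falling rule list contains exactly one example.*

Taking $\mathcal H$ to be the set of all pairs matches the exponent in Proposition 3.1.

**Theorem 3.4.** *For $s\ge2$ and every prime $q\ge s$,*
$$\Pi_{\rm comp}(s,q,M)=\begin{cases}\infty&\text{if }M<q^{\lfloor s/2\rfloor},\\[2pt] 1&\text{if }M\ge2^sq^{\lfloor s/2\rfloor}.\end{cases}$$

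## 4 SOFTLY FALLING RULE LISTS

A softly falling list can tolerate some overlap between rules. We measure overlap as follows.

**Definition 4.1.** A *fractional cover* of $F$ assigns weights $\lambda_a\ge0$ to the antecedents $a\subseteq F$ so that $c(x)=\sum_{a\ni x}\lambda_a\ge1$ for all $x\in F$. Its *weight* is $\sum_a\lambda_a$, and its *overlap* is $\max_{x\in F}c(x)$.

**Proposition 4.2.** *Suppose that a nonempty rule set $F$ with $s$ rules has a fractional cover of weight at most $W$ and overlap at most $K$. Then for any data, some softly falling rule list $d$ satisfies $|d|\le s+\lceil W\ln s\rceil$ and $R(d)\le(K+1)R(F)$.*

The list is built greedily from the rules of $F$ and of the cover. To apply the proposition, we need covers of small overlap. For $0\le t\le s-1$, define
$$\psi(h)=h\binom{s-h}{t}\Big/\binom{s-1}{t},\qquad \kappa(s,t)=\max_{1\le h\le s}\psi(h).$$

**Lemma 4.3.** *A $\Delta$-splittable rule set with $s$ rules has a fractional cover of weight at most $2s\Delta^t$ and overlap at most $\kappa(s,t)+1$.*

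The next theorem shows that no choice of antecedents and order does asymptotically better.

**Theorem 4.4.** *For $s\ge10$, every prime $q\ge s^2$, and $0\le t\le s-1$,*
$$\left(1-\frac3{\sqrt s}\right)\kappa(s,t)\ \le\ \Pi_{\rm soft}(s,q,q^{t+1})\ \le\ \kappa(s,t)+2 .$$
*In particular, if $\log_qM\to\infty$ and $\log_qM=o(s)$, then*
$$\Pi_{\rm soft}(s,q,M)=(1+o(1))\,\frac{s}{\mathrm e\,\log_qM}.$$

These ratios reflect large absolute errors, as the following corollary shows. Its second part also separates the two programs of Chen and Rudin (2018). Their program for softly falling lists charges a multiple of the *monotonicity penalty* $\sum_{j\ge1}\max(0,\alpha_j-\min_{i<j}\alpha_i)$.

**Corollary 4.5.** *For every $\eta\in(0,1/2)$ there is $c>0$ such that the following hold for all large $s$, all primes $q\ge s^2$, and the rule set $F$ of Section 3.*

*(a) There is a data set with at least $q^{cs}$ examples, at least a $1/2-\eta$ fraction of them positive, on which $R(F)\le\eta$ and every active antecedent of every softly falling rule list contains exactly one example.*

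*(b) For every $\eta'\in(0,1/2)$, there is a data set on which $F$ disagrees with at most an $\eta'$ fraction of the labels at each input, but every compatible falling rule list with at most $q^{cs}$ rules has error at least $1/2-\eta$. On the same data, the softly falling list $T_1,\dots,T_s$ flags exactly $F$ and has monotonicity penalty at most $s\eta'$.*

## 5 BOOLEAN ATTRIBUTES

The construction in Section 3 uses attributes with many values, and it would fail if $x_i\ne*$ were a predicate. With Boolean attributes, the negation of every predicate is available. We show that the price remains almost the same.

**Theorem 5.1.** *Let $k\ge2$ and $B=2^k-1$, with $2\log_2s\le B\le s$. Let $\ell\le ks$ be a positive integer with $(\mathrm e ks/\ell)^\ell<2^B$. Divide $ks$ Boolean attributes into $s$ blocks of size $k$, and let the $i$-th rule of $F$ say that block $i$ is all zero.*

*(a) Let $\beta=14B/s$. There is a data set with $N(\mathcal X)=(1+\beta)P(\mathcal X)$ and $0<R(F)\le\beta P(\mathcal X)$ on which every softly falling rule list with at most $M$ rules flags at most a $2M(2/3)^\ell$ fraction of the positives.*

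*(b) For every $\beta>0$, there is a data set with $0<R(F)\le\beta P(\mathcal X)$ on which every compatible falling rule list with at most $M$ rules flags at most an $M(2/3)^\ell+\mathrm eB/s$ fraction of the positives.*

**Corollary 5.2.** *There are constants $c,c'>0$ such that the following hold for large $s$. Consider Boolean attributes and rule sets with $s$ rules of at most $\log_2(s+1)$ predicates each.*

*(a) For $s^4\le M\le2^{cs/\log s}$, the worst-case risk ratio of softly falling lists with at most $M$ rules is*
$$\Omega\!\left(\frac{s}{\log s\,\log M}\right)\quad\text{and}\quad O\!\left(\frac{s\log\log s}{\log M}\right).$$

*(b) The worst-case ratio of compatible falling lists is infinite for $M\le2^{cs/\log\log s}$, and at most $1$ for $M\ge2^{c's\log\log s}$.*

The experiments of Chen and Rudin (2018) use antecedents with at most two predicates. Rule sets of that form already force exponentially long lists.

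**Proposition 5.3.** *Let $r\ge3$ be prime and let $b$ be an integer with $r^2\le b\le r^3$. There are Boolean data and a rule set $F$ with $2b$ two-predicate rules such that $R(F)\le(r^2/b)P(\mathcal X)$, while every softly falling rule list with at most $M$ rules flags at most an $M2^{-r/2}$ fraction of the positives.*

For a fixed noise level $r^2/b$, this requires $2^{\Omega(\sqrt s)}$ rules to flag half of the positives, where $s=2b$.

## 6 PRE-DETERMINED ANTECEDENTS

In practice, antecedents are often mined in advance. Let $A$ be any collection of $m$ subsets of a finite domain $\mathcal X$, and let $F$ be a union of $s$ of them, with $\emptyset\ne F\ne\mathcal X$. In this section, lists and covers may use only members of $A$.

Let $\mathrm{ov}(F,W)$ be the least overlap of a fractional cover of $F$ of weight at most $W$. This is the value of a linear program that does not involve any labels. Let $\Pi_{\rm soft}(F,A,M)$ be the worst-case ratio in Definition 2.4 for softly falling lists, with $F$ and $A$ held fixed.

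**Theorem 6.1.** *If $W\ge s$ and $M\ge s+\lceil W\ln s\rceil$, then*
$$\frac{\mathrm{ov}(F,4M)}{38\ln(2m)}\ \le\ \Pi_{\rm soft}(F,A,M)\ \le\ \mathrm{ov}(F,W)+1 .$$

Thus, up to logarithmic factors in size and in ratio, softly falling lists compete with $F$ on all data sets if and only if $F$ has a cover of small overlap.

## 7 CONCLUSION

We have determined the worst-case cost of the falling constraint relative to rule sets. Compatible lists can need essentially as many rules as a disjoint cover, however small the noise is. Softly falling lists always have a finite approximation ratio, but that ratio improves only with the logarithm of their size. This gives a quantitative reason to prefer the soft formulation of Chen and Rudin (2018).

Our data sets are adversarial, so they do not contradict the good performance seen in experiments. Proposition 4.2 gives one explanation for that performance: softly falling lists lose at most a small factor when the rules of a good rule set overlap little. Two gaps remain for Boolean attributes. One is the logarithmic gap in Corollary 5.2. The other, for rules of constant length, is between $2^{\Omega(\sqrt s)}$ and $2^{O(s)}$ rules.

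# Supplementary Material

We use two standard facts. First, a sum of independent indicators with mean $\mu$ is less than $(1-\epsilon)\mu$ with probability at most $\exp(-\epsilon^2\mu/2)$ (the Chernoff bound). Second, any two nonnegative rational measures on $\mathcal X$, not both zero, equal $P$ and $N$ for some data set, up to a common scale. Scaling changes neither the lists nor any ratio of risks.

## 8 Proofs of Proposition 3.1, Lemma 3.2, Proposition 3.3, and Theorem 3.4

We need one published result.

**Theorem (Biró et al., 2010).** *The nonempty subsets of $[s]$ can be partitioned into intervals $[I,J]=\{S:I\subseteq S\subseteq J\}$, each with $|J|\ge s/2$.*

**Proof of Proposition 3.1.**

**Step 1.** Partition $F$ into antecedents.

Assign each $x\in F$ to the interval containing $\{i:x\in T_i\}$. The inputs assigned to $[I,J]$ form the set
$$\bigcap_{i\in I}T_i\ \cap\ \bigcap_{i\notin J}(\mathcal X\setminus T_i).$$
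At most $\lfloor s/2\rfloor$ complements appear, so this set is a disjoint union of at most $\Delta^{\lfloor s/2\rfloor}$ antecedents. There are fewer than $2^s$ intervals.

**Step 2.** Sort the pieces.

Keep the pieces with $P>N$, and let $U$ be their union. Then $R(U)\le R(F)$. Since the pieces are disjoint, their positive proportions do not depend on their order. List them in decreasing order of proportion.

If $P(\mathcal X\setminus U)\le N(\mathcal X\setminus U)$, this is a compatible falling rule list that flags $U$. Otherwise $P(\mathcal X)>N(\mathcal X)$, so the list consisting only of the else clause flags $\mathcal X$, and $R(\mathcal X)<R(U)$. ∎

**Proof of Lemma 3.2.** Suppose that some active antecedent is not contained in $F$, and let $a_j$ be the first. All earlier antecedents lie in $F$, so $E_j\supseteq a_j\setminus F$. By (G1), $N(E_j)\ge P(a_j)\ge P(E_j)$, which is a contradiction. Hence $U(d)\subseteq F$, and the else clause is not active.

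If no active antecedent contains a negative example, both conclusions follow from (G2). Otherwise, let $a_j$ be the first that does. No earlier antecedent contains a negative, so $N(E_j)=N(a_j)$. Therefore
$$P(E_j)\le P(a_j)\le\gamma N(E_j).$$
If $\gamma\le1$, this contradicts the activity of $a_j$, which proves the second conclusion.

If $d$ is a compatible falling rule list, every later active cell $E_i$ has $\alpha_i\le\alpha_j$, and hence $P(E_i)\le\gamma N(E_i)$. The active cells from $j$ on are disjoint subsets of $F$, so they contribute at most $\gamma N(F)$ to $P(U(d))$. The earlier cells contribute at most $|d|\theta$. ∎

**Proof of Proposition 3.3.** By polynomial interpolation, prescribing $j\le r$ entries leaves exactly $q^{r-j}$ words of $\mathrm{RS}_r$. Prescribing at least $r$ entries leaves at most one.

**Step 1.** Verify (G1).

An antecedent $a\not\subseteq F$ has no predicate $x_i=*$. If $a$ contains $u^S$, then none of its predicates involves $S$, so $a$ also contains $u$. Thus each positive example in $a$ has its own negative example of the third kind in $a\setminus F$.

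**Step 2.** Verify (G2).

A nonempty antecedent $a\subseteq F$ has a predicate $x_i=*$. Let $p$ count the pairs $(u,i')$ of the first kind with $u^{\{i'\}}\in a$. Let $z$ count the negatives of the second kind in $a$. Then
$$nP(a)=Lp+L'z,\qquad nN(a)=z.$$
If $a$ requires $*$ in two positions, then $p=0$. Otherwise, let $J$ be the set of positions in which $a$ prescribes a field element.

**Case 1.** $|J|\le t$. Then $p=q^{t+1-|J|}$. At least $\delta$ members of $\mathcal H$ contain $i$ and avoid $J$, and each contributes $q^{t-|J|}$ to $z$. Hence $p\le(q/\delta)z$.

**Case 2.** $|J|>t$. Then $p\le1\le q/\delta$.

In all cases, $z=0$ implies $p\le1$, and $z\ge1$ implies $p\le(q/\delta)z$. So (G2) holds with $\theta=L/n$ and $\gamma=Lq/\delta+L'$.

**Step 3.** Apply Lemma 3.2.

Let $Z=|\mathcal H|q^t=nN(F)$. There are $Lsq^{t+1}+L'Z$ positives, and a compatible falling list flags at most $LM+(Lq/\delta+L')Z$ of them. Subtracting gives (1). When $\delta=q$, $L=1$ and $L'=0$, we have $\gamma=1$ and $\theta=1/n$, which gives the last claim. ∎

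**Proof of Theorem 3.4.** Take $t=\lfloor s/2\rfloor-1$, and let $\mathcal H$ consist of all two-element subsets of $[s]$. The hypothesis of Proposition 3.3 holds with $\delta=s-1-t=\lceil s/2\rceil$, and $|\mathcal H|/\delta\le s-1$.

If $M<q^{t+1}$, then (1) shows that every compatible falling list with at most $M$ rules makes at least $L$ errors on $D(\mathcal H,L,2)$. The number of errors of $F$ is positive and independent of $L$. Letting $L\to\infty$ proves the first case.

In the second case, Proposition 3.1 with $\Delta=q$ shows that the price is at most $1$. It is at least $1$ because $F$ predicts the majority label at every input of $D(\mathcal H,L,2)$. ∎

## 9 Proofs of Proposition 4.2, Lemma 4.3, Theorem 4.4, and Corollary 4.5

**Proof of Proposition 4.2.** Let $U\subseteq F$ be the union of the rules chosen so far, initially empty. The *gain* of an antecedent $a$ is
$$g(a)=P(a\setminus U)-N(a\setminus U)=R(U)-R(U\cup a).$$
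For any fractional cover of overlap at most $K$, we have $K\ge1$ and
$$\sum_a\lambda_ag(a)\ \ge\ P(F\setminus U)-KN(F\setminus U)\ \ge\ R(U)-KR(F).\tag{2}$$
The first inequality uses $1\le c(x)\le K$ on $F$. In the second, the two sides differ by $(K-1)\bigl(N(U)+P(\mathcal X\setminus F)\bigr)\ge0$.

First, append rules $T_i$ as long as one of them has positive gain. This takes at most $s$ steps. Giving each $T_i$ weight $1$ defines a cover of overlap at most $s$, so (2) shows that this stage ends with $R(U)\le sR(F)$.

Next, while the excess $R(U)-KR(F)$ is positive, append the antecedent of largest gain in the given cover. By (2), this gain is at least a $1/W$ fraction of the excess. After at most $\lceil W\ln s\rceil$ steps, the excess is at most $R(F)$.

Every appended rule has positive gain, so all are active. The else clause is active only if it lowers the risk further. ∎

**Proof of Lemma 4.3.** Write $\overline T$ for $\mathcal X\setminus T$. For a permutation $\pi$ of $[s]$, give weight $s$ to the set
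$$T_{\pi(1)}\cap\overline T_{\pi(2)}\cap\dots\cap\overline T_{\pi(t+1)},$$
and give weight $1$ to each of the sets
$$T_{\pi(j)}\cap\overline T_{\pi(1)}\cap\dots\cap\overline T_{\pi(j-1)},\qquad j=1,\dots,t+1.$$
Split each set into at most $\Delta^t$ disjoint antecedents, each inheriting the weight of the set. Then average over a uniformly random $\pi$. The total weight is at most $(s+t+1)\Delta^t\le2s\Delta^t$.

Let $x$ satisfy exactly $h\ge1$ rules. The first set contributes
$$s\cdot\frac hs\cdot\binom{s-h}{t}\Big/\binom{s-1}{t}=\psi(h)$$
to $c(x)$. The other sets contribute the probability $\varphi$ that $x$ satisfies one of $T_{\pi(1)},\dots,T_{\pi(t+1)}$. Hence $c(x)=\psi(h)+\varphi\le\kappa(s,t)+1$.

Let $\varphi_0$ be the probability that $x$ satisfies none of $T_{\pi(2)},\dots,T_{\pi(t+1)}$. Conditioning on this event gives
$$\psi(h)=s\,\varphi_0\,\frac h{s-t}\ge\varphi_0\ge1-\varphi.$$
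Thus $c(x)\ge1$. ∎

**Proof of Theorem 4.4.** Write $\kappa=\kappa(s,t)$, and note that $1\le\kappa\le s$.

**Step 1.** Prove the upper bound.

Lemma 4.3 with $\Delta=q$ and Proposition 4.2 give a list of risk at most $(\kappa+2)R(F)$. For $s\ge10$, its size is at most
$$s+1+2sq^t\ln s\le s^2q^t\le q^{t+1}.$$

**Step 2.** Construct $\mathcal H$.

Choose $h$ with $\psi(h)=\kappa$, and put $\epsilon=2/\sqrt s$. Let $\mathcal H$ consist of
$$\left\lceil\frac{qs}{(1-\epsilon)\kappa}\right\rceil\ \le\ \frac{(1+s^{-2})\,qs}{(1-\epsilon)\kappa}\tag{3}$$
independent uniformly random $h$-element subsets of $[s]$.

Fix $i$ and a $t$-element set $J\not\ni i$. By symmetry, the probability that a random $h$-element set contains $i$ and avoids $J$ is unchanged if we fix that set and randomize $(i,J)$. It therefore equals $\psi(h)/s=\kappa/s$.

The expected number of such members of $\mathcal H$ is at least $q/(1-\epsilon)$. By the Chernoff bound, there are fewer than $q$ with probability at most $\exp(-\epsilon^2q/2)\le\mathrm e^{-2s}$. There are at most $s2^s<\mathrm e^{2s}$ pairs $(i,J)$. Hence some choice of $\mathcal H$ satisfies the hypothesis of Proposition 3.3 with $\delta=q$.

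**Step 3.** Prove the lower bound.

On $D(\mathcal H,1,0)$, a softly falling list with at most $q^{t+1}$ rules flags at most $q^{t+1}$ of the $sq^{t+1}$ positives. By (3), its risk divided by $R(F)$ is at least
$$\frac{(s-1)q^{t+1}}{|\mathcal H|q^t}\ \ge\ \kappa\,\frac{(1-\epsilon)(1-1/s)}{1+s^{-2}}\ \ge\ \left(1-\frac3{\sqrt s}\right)\kappa.$$

**Step 4.** Evaluate $\kappa$.

For $h>s-t$ we have $\psi(h)=0$. For $h\le s-t$ and $t\ge1$,
$$\psi(h)=h\prod_{j=1}^{h-1}\left(1-\frac t{s-j}\right)\le h\,\mathrm e^{-(h-1)t/s}\le\mathrm e^{t/s}\frac{s}{\mathrm e\,t}.$$
If $t\to\infty$ and $t=o(s)$, then the product at $h=\lceil s/t\rceil$ tends to $1/\mathrm e$. So $\kappa=(1+o(1))s/(\mathrm et)$. The formula for general $M$ follows because the price is nonincreasing in $M$. ∎

**Proof of Corollary 4.5.** Choose an integer $h_0$ and $c\in(0,1)$ with $h_0(1-c)^{h_0-1}>4/\eta$, and let $t=\lfloor cs\rfloor$. For large $s$, we have $\kappa\ge\psi(h_0)\ge4/\eta$. The family from Step 2 then satisfies $|\mathcal H|\le\eta qs/2$, and its members have size $h\ge\kappa>1$. Put $p_0=sq^{t+1}$.

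For (a), use $D(\mathcal H,1,0)$. It has $p_0$ positives, $p_0$ negatives of the third kind, and at most $\eta p_0/2$ negatives of the second kind. Proposition 3.3 gives the claim about active antecedents.

For (b), use $D(\mathcal H,L,L')$ with $L'=\lceil1/\eta'\rceil$. At each input, at most a $1/(L'+1)\le\eta'$ fraction of the labels disagree with $F$. In the list $T_1,\dots,T_s$, every rule therefore has positive proportion at least $1-\eta'$, and the else clause has proportion $0$. This list flags $F$ with penalty at most $s\eta'$.

By (1), a compatible falling list with at most $q^{cs}\le q^{t+1}$ rules misses at least $Lp_0(1-\eta/2-1/s)$ positives. Since $n/(Lp_0)\to2$ as $L\to\infty$, its error is at least $1/2-\eta$ for large $s$ and $L$. ∎

## 10 Proofs of Theorem 5.1, Corollary 5.2, and Proposition 5.3

**Proof of Theorem 5.1.** We consider only nonempty antecedents without repeated predicates. The *length* of an antecedent is its number of predicates. It *touches* a block if one of its predicates involves that block.

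**Step 1.** Define three distributions.

Draw $x'$ by choosing each block independently and uniformly among its $B$ nonzero values. Draw $i\in[s]$ uniformly and independently, and obtain $x$ from $x'$ by setting block $i$ to zero. Let $\mu^-$ and $\mu^+$ be the distributions of $x'$ and $x$.

Choose a $ks\times B$ matrix $G$ over $\mathbb F_2$ in which any $\ell$ rows are linearly independent. The rows can be chosen one at a time, because the number of sums of fewer than $\ell$ earlier rows is at most $(\mathrm eks/\ell)^\ell<2^B$. Let $\nu$ be the distribution of $Gz$ for a uniformly random $z\in\mathbb F_2^B$.

**Step 2.** Bound the measures of an antecedent.

Put $\rho=(1+1/B)/2\le2/3$. Let $a$ have length $r$ and touch $b\le r$ blocks, and let $r'=\min(r,B)$. Exactly $2^{kb-r}$ assignments to the touched blocks satisfy $a$. Each has probability at most $B^{-b}$ under $\mu^-$. For $b\ge1$, each occurs in $x$, together with the event that block $i$ is touched, with probability at most $B^{-(b-1)}/s$. Since $2^k/B=1+1/B$, we obtain
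$$\mu^-(a)\le\rho^r,\qquad \Pr[x\in a\text{ and }a\text{ touches block }i]\le\frac Bs\rho^r.\tag{4}$$
If $x\in a$ and block $i$ is not touched, then $x'\in a$. Hence $\mu^+(a)\le2\rho^r$.

The condition $Gz\in a$ is a system of $r$ affine equations in $B$ unknowns. It is solvable whenever $r\le\ell$. If it is solvable, its solutions form at least a $2^{-r'}$ fraction of $\mathbb F_2^B$. Using $(1+1/B)^B\le\mathrm e$, we conclude that
$$\nu(a)=0\ \Rightarrow\ r>\ell,\qquad\qquad \nu(a)>0\ \Rightarrow\ \nu(a)\ge\rho^{r'}/\mathrm e.\tag{5}$$

**Step 3.** Bound the advantage of a cell.

We may assume that $M\le(3/2)^\ell$, since otherwise both claims are trivial. The hypothesis on $\ell$ implies $\ell\le B$, so $M\le\rho^{-B}$. Also, $B\ge2\log_2s$ implies $\rho^B\le1/s$.

Let $E$ be the cell of $a$ in any list with at most $M$ rules. Then
$$\mu^+(E)-\mu^-(E)\le\Pr[x\in E,\ x'\notin E].$$
By (4), the part of this event in which $a$ touches block $i$ has probability at most $(B/s)\rho^r$.

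In the remaining part, $x'\in a$, so $x'$ satisfies an earlier antecedent. Let $a'$ be the first one. It is determined by $x'$. It must touch block $i$, because $x\notin a'$.

The probability that $x'$ satisfies any antecedent of the list of length greater than $3B$ is at most $M\rho^{3B}\le\rho^B/s$. If $a'$ has length at most $3B$, then given $x'$, it touches block $i$ with probability at most $3B/s$. Using $\Pr[x'\in a]\le\rho^r$ and adding the three contributions,
$$\mu^+(E)-\mu^-(E)\le\frac Bs\rho^r+\frac{\rho^B}s+\frac{3B}s\rho^r\le\frac{5B}s\rho^{r'}.\tag{6}$$

**Step 4.** Prove (a).

Take $P=\mu^+$ and $N=\mu^-+\beta\nu$. Then $R(F)=\beta\nu(F)$, which is positive because the zero word lies in $F$.

Suppose that some active antecedent has $\nu(a)>0$, and take the first. This may be the else clause. Its cell $E$ has $\nu(E)=\nu(a)$, so (5) and (6) give
$$P(E)-N(E)\le\left(5-\frac{14}{\mathrm e}\right)\frac Bs\rho^{r'}<0,$$
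which is a contradiction. By (5), every active antecedent therefore has length greater than $\ell$, and so has $\mu^+(a)\le2(2/3)^\ell$.

**Step 5.** Prove (b).

We may decrease $\beta$ to make it rational. Take $P=\mu^+$. Let $N$ equal $\beta\nu$ on $F$ and give mass $1$ to every input outside $F$. Then (G1) holds.

A nonempty antecedent $a\subseteq F$ fixes some whole block to zero. If $x\in a$, that block must be block $i$, so (4) gives $P(a)\le(B/s)\rho^r$. By (5), condition (G2) holds with $\theta=(2/3)^\ell$ and $\gamma=\mathrm eB/(s\beta)$. Lemma 3.2 and $N(F)\le\beta$ complete the proof. ∎

**Proof of Corollary 5.2.** The upper bounds follow from Proposition 3.1, Proposition 4.2 and Lemma 4.3 with $\Delta=\lceil\log_2(s+1)\rceil$. For (a), take $t=\lfloor\log_\Delta(M/s^2)\rfloor$ and use $\kappa(s,t)\le s/t$, which follows from Step 4 of the proof of Theorem 4.4.

For the lower bound in (a), take $\ell=\lceil2\log_2(4M)\rceil$, and let $B$ be the least number of the form $2^k-1$ exceeding $3\ell\log_2s$. For small $c$ and large $s$, the hypotheses of Theorem 5.1 hold. At most half of the positives are flagged, so the ratio is at least $s/(28B)$.

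For the lower bound in (b), choose $B=2^k-1$ between $s/20$ and $s/6$, and let $\ell=\lfloor c_0s/\log\log s\rfloor$. Then $\ell\log_2(\mathrm eks/\ell)=O(c_0s)$ for large $s$, which is less than $B$ if $c_0$ is small. For $M\le(3/2)^\ell/2$, Theorem 5.1(b) shows that at most a $1/2+\mathrm e/6<1$ fraction of the positives is flagged. Now let $\beta\to0$. ∎

**Proof of Proposition 5.3.** Take $b$ pairs of Boolean attributes $(u_f,v_f)$, indexed by distinct polynomials $f$ of degree at most $2$ over $\mathbb F_r$. Let $F$ be the set of inputs in which some pair differs. It is a union of $2b$ two-predicate rules.

Let $X_S$ be the set of inputs whose differing pairs are exactly those in $S$. The data consist of:

- one positive example at each input of each $X_{\{f\}}$;
- $b$ negative examples at each input of $X_\emptyset$;
- for each $(y,z)\in\mathbb F_r^2$, one negative example at each input of $X_{S(y,z)}$, where $S(y,z)=\{f:f(y)=z\}$.

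Then $R(F)\le(r^2/b)P(\mathcal X)$.

The sets $X_S$ are the cosets of the linear space $X_\emptyset$, and a nonempty antecedent is an affine subspace. An antecedent therefore has the same number of points in every coset that it meets. If $a\not\subseteq F$, then $a$ meets $X_\emptyset$, and (G1) follows.

If $a\subseteq F$ is nonempty, it forces some pair $f$ to differ, so its positives all lie in $X_{\{f\}}$. If $N(a)>0$, it follows that $P(a)\le N(a)$.

Suppose instead that $N(a)=0<P(a)$. Then each of the $r$ sets $S(y,f(y))$ contains some $g\ne f$ whose two attributes $a$ fixes to equal values. Each $g\ne f$ lies in at most two of these sets. So $a$ fixes at least $r/2$ pairs, and $P(a)\le2^{-r/2}P(\mathcal X)$. Lemma 3.2 with $\gamma=1$ completes the proof. ∎

## 11 Proof of Theorem 6.1

The proofs of Lemma 3.2 and Proposition 4.2 do not use the form of the antecedents, so both apply to $A$. Proposition 4.2 gives the upper bound.

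For the lower bound, put $V=4M$ and fix a positive rational $K<\mathrm{ov}(F,V)$. Since $V\ge s$, we have $K<s\le V$.

**Step 1.** Apply linear programming duality.

No $\lambda\ge0$ satisfies both $1\le c(x)\le K$ on $F$ and $\sum_a\lambda_a\le V$. By Farkas' lemma, there are nonnegative rational measures $\mu,\nu$ on $F$ and a number $\xi\ge0$ such that
$$\mu(a)\le\nu(a)+\xi\quad\text{for all }a\in A\text{ with }a\subseteq F,\qquad\mu(F)>K\nu(F)+V\xi.$$
Normalize so that $\mu(F)=1$. Then $\xi<1/V$, and we may increase $\nu$ until $\nu(F)=1/K$.

**Step 2.** Concentrate the negatives on a few inputs.

Draw $Q=\lceil8V\ln(2m)/K\rceil$ independent points from the distribution $K\nu$. If $\nu(a)\ge1/V$, the expected number of draws in $a$ is at least $8V\ln(2m)\,\nu(a)\ge8\ln(2m)$. By the Chernoff bound, $a$ receives less than half of its expected number with probability at most $1/(2m)$. Fix an outcome in which this happens for no such $a\in A$.

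Let $P=\mu$. Let $N$ give mass $2/V$ to each draw and mass $1$ to each input outside $F$.

**Step 3.** Apply Lemma 3.2.

Condition (G1) is immediate. Let $a\subseteq F$. If $\nu(a)\ge1/V$, then
$$N(a)\ge8\ln(2m)\,\nu(a)\ge2\nu(a)\ge P(a).$$
Otherwise $P(a)<2/V$, while $N(a)$ is either $0$ or at least $2/V$. So (G2) holds with $\gamma=1$ and $\theta=2/V$.

Every softly falling list with at most $M$ rules therefore flags positive mass at most $2M/V=1/2$, and has risk at least $1/2$. On the other hand,
$$R(F)=\frac{2Q}V\le\frac{16\ln(2m)}K+\frac2V\le\frac{19\ln(2m)}K .$$
The ratio of risks is at least $K/(38\ln(2m))$. Letting $K$ increase to $\mathrm{ov}(F,4M)$ completes the proof. ∎
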